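# NARROW BAND DEPTH AND LOG-CONCAVE DENSITIES: A DIMENSION-FREE COMPARISON

Claude

*Autonomous unpublished manuscript*

The band depth of Hlubinka, Kotík and Vencálek is compared with the density. For a log-concave distribution and a band narrower than an explicit threshold, the central region of probability content $\beta$ has at most $C(\beta)$ times the least possible volume. The factor $C(\beta)$ depends neither on the dimension nor on the distribution. For the halfspace depth the same ratio can grow exponentially with the dimension. In the limit of zero width, the normalised depth of a log-concave distribution is within a universally bounded Kullback–Leibler divergence of its density. The volume bound does not extend to mixtures.

## 1. INTRODUCTION

There are two common ways of ordering multivariate observations from the typical to the outlying. One uses the *density*, whose level sets are the smallest sets of a given probability. The other uses a *depth function*, which measures how well a point is surrounded by the distribution; see Tukey [16] and Zuo and Serfling [17]. For unimodal elliptical distributions the classical depths give the same ordering as the density. For other distributions their central regions may have the wrong shape and may be needlessly large.

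Hlubinka, Kotík and Vencálek [10] proposed the weighted halfspace depth as a remedy. Their main example, the *band depth*, compares the probabilities of two opposite half-cylinders. In their simulations it followed the level sets of the density more closely than the halfspace depth did. For the bivariate exponential distribution the halfspace regions were larger by 30–40 %. They also raised the question of how to choose the width of the band.

In this paper we prove a form of their observation for all log-concave distributions in all dimensions, with no assumption of symmetry or smoothness. Let $f$ be a log-concave density on $\mathbb R^p$, let $r$ be the inradius of the set $\{f\ge \max f/e\}$, and let the radius of the band be at most $c(\beta)\,r\,p^{-3/2}$. We show that the central region of content $\beta$ has at most $C(\beta)$ times the minimal volume. We also show that it differs from the highest density region by a set of probability at most
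$$\frac{C(\beta)}{\sqrt{1+\operatorname{Var}\log f(X)}}.$$

For $p$ independent exponential variables this bound is of order $p^{-1/2}$. In the same example the halfspace region is about $1.78^p$ times too large, and the halfspace ordering is asymptotically *independent* of the density ordering.

Section 2 recalls what is known about central regions and level sets. In Section 3 we define the zero-width limit of the band depth and compute it for densities that are nonincreasing functions of a norm. In Section 4 the depth of a log-concave distribution is determined up to absolute constants. The main theorem and its sample version are proved in Section 5. Section 6 contains the comparison with the halfspace depth and a counterexample for mixtures.

## 2. CENTRAL REGIONS AND LEVEL SETS

Throughout, $X$ is a random vector in $\mathbb R^p$, $p\ge2$, with distribution $\mathrm P$ and density $f$. We write $|\cdot|$ for the Euclidean norm and $\operatorname{vol}$ for the Lebesgue measure. The letter $C$ denotes absolute constants, whose value may change from line to line.

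**Definition 2.1.** Let $\beta\in(0,1)$. The *central region* of a depth function $\mathrm D$ is
$$R_\beta(\mathrm D)=\{x:\mathrm D(x)\ge d_\beta\},\qquad d_\beta=\sup\{d:\mathrm P(\mathrm D(X)\ge d)\ge\beta\}.$$
A *highest density region* $H_\beta$ is a set of probability $\beta$ such that $\{f>y\}\subset H_\beta\subset\{f\ge y\}$ for some $y>0$.

The central region has probability at least $\beta$, and $H_\beta$ has the least volume among all such sets. The ratio $\operatorname{vol}R_\beta(\mathrm D)/\operatorname{vol}H_\beta\ge1$ therefore measures the loss caused by using the depth.

Earlier comparisons concern mostly the halfspace depth
$$\mathrm{HD}(x)=\inf_{|u|=1}\mathrm P\big(u^T(X-x)\ge0\big),$$
whose geometry is surveyed in [13].

1. Dutta, Ghosh and Chaudhuri [5] studied $\ell_q$-symmetric densities. They showed that the contours of HD agree with those of the density only for $q=2$.
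2. Fresen [7, Theorem 3] considered a fixed positive continuous log-concave density. He proved that $\{\mathrm{HD}\ge\delta\}$ and $\{f\ge\delta\}$ agree up to dilations whose ratio tends to one as $\delta\to0$. This concerns the far tail in a fixed dimension.
3. For log-concave distributions in any dimension, $-\log\mathrm{HD}$ is close to the Cramér transform; see Brazitikos and Chasapis [4] and Giannopoulos and Tziotziou [8]. The Cramér transform need not be close to $-\log f$.

A depth can also be brought close to the density by localisation; see Agostinelli and Romanazzi [1] and Kotík and Hlubinka [11]. A band is not local in this sense, since it keeps its infinite length however narrow it is. We know of no earlier bound on the volume ratio for the band depth.

## 3. BAND DEPTH AND ITS LIMIT

**Definition 3.1. (Band depth, [10, Example 3.8])** For $h>0$ and $u\ne0$ put
$$\mathbb B_h(x,u)=\{x+z+tu:\ z\perp u,\ |z|<h,\ t>0\}.$$
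The band depth with radius $h$ is
$$\mathrm D_h(x)=\inf_{u\ne0}\frac{\mathrm P(\mathbb B_h(x,u))}{\mathrm P(\mathbb B_h(x,-u))},$$
with the convention $0/0=1$.

**Definition 3.2. (Zero radius)** Put $F(x,u)=\int_0^\infty f(x+tu)\,\mathrm dt$ and, with the same convention,
$$\mathrm D_0(x)=\inf_{u\ne0}\frac{F(x,u)}{F(x,-u)}.$$

Exchanging $u$ and $-u$ shows that $\mathrm D_h\le1$ for all $h\ge0$. By Fubini's theorem,
$$\frac{\mathrm P(\mathbb B_h(x,u))}{\mathrm P(\mathbb B_h(x,-u))}=\frac{\int F(x+z,u)\,\mathrm dz}{\int F(x+z,-u)\,\mathrm dz},\tag{1}$$
where both integrals are over $\{z\perp u:|z|<h\}$.

The depth $\mathrm D_0$ is affine invariant. Indeed, for an invertible matrix $A$, the ray integral of the density of $AX+v$ at $(Ax+v,Au)$ equals $F(x,u)/|\det A|$. For the uniform distribution on a convex body, $\mathrm D_0$ is Minkowski's classical symmetry function; see [2].

For a log-concave $f$ we always use the upper semicontinuous version, and $\Omega$ denotes the interior of $\{f>0\}$. Such an $f$ attains its maximum, decays exponentially, and is continuous off the null set $\partial\Omega$.

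**Theorem 3.3.** Let $f$ be log-concave. Then $\mathrm D_h(x)\to\mathrm D_0(x)$ as $h\to0$ for every $x\in\Omega$. Moreover, $\mathrm D_h=0$ outside $\overline\Omega$ for every $h\ge0$.

Proof. A ray starting in $\Omega$ meets $\partial\Omega$ at most once. By dominated convergence, $F(x,u)$ is continuous for $x\in\Omega$ and $|u|=1$, and it is positive there. Hence (1) converges to $F(x,u)/F(x,-u)$ uniformly in $u$.

Let $x\notin\overline\Omega$ and $u=x-y$. Here $y$ is the point of $\overline\Omega$ nearest to $x$ if $h>0$, and any point of $\Omega$ if $h=0$. For this direction the numerator vanishes and the denominator does not. $\square$

For one large family the limit reproduces the level sets exactly. The case of a uniform distribution is classical.

**Theorem 3.4.** Let $f(x)=g(N(x))$, where $N$ is any norm and $g:[0,\infty)\to[0,\infty)$ is nonincreasing. Put $\Gamma(s)=\int_s^\infty g$. Then
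$$\mathrm D_0(x)=\frac{\Gamma(N(x))}{2\Gamma(0)-\Gamma(N(x))}.$$
In particular, every central region of $\mathrm D_0$ is a ball of $N$ and has minimal volume.

Proof. Scale $u$ so that $N(u)=1$. Since $N(x+tu)\le N(x)+t$, we have $F(x,u)\ge\Gamma(N(x))$. A ball of radius $s$ meets the line $x+tu$ in an interval of parameters of length at most $2s$. Integrating over the level sets of $f$ gives $F(x,u)+F(x,-u)\le2\Gamma(0)$. Both bounds are equalities when $x=N(x)u$. $\square$

## 4. BAND DEPTH OF A LOG-CONCAVE DISTRIBUTION

In this section and the next, $f$ is log-concave. We use four published results.

- **(F1)** Marginals of a log-concave function are log-concave (Prékopa [15]). In particular, a log-concave density on $\mathbb R$ has log-concave distribution and survival functions.
- **(F2)** If $\mathrm Q$ is a log-concave distribution, $S=-S$ is a convex body and $t\ge1$, then $1-\mathrm Q(tS)\le(1-\mathrm Q(S))^{(t+1)/2}$ (Lovász and Simonovits [12], Guédon [9]).
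- **(F3)** A log-concave density $\nu$ on $\mathbb R$ with variance $\sigma^2$ satisfies $1/\sqrt{12}\le\sigma\sup\nu\le1$; see [3].
- **(F4)** $\operatorname{Var}\log f(X)\le p$; see [6].

**Notation.** After a translation we may write $f=Me^{-V}$, where $V:\mathbb R^p\to[0,\infty]$ is convex and lower semicontinuous and $V(0)=0$. Put
$$L_t=\{V\le t\},\qquad K=L_1.$$
The set $K$ is a convex body containing $0$, and $L_t\subset tK$ for $t\ge1$ by convexity. Let $\|\cdot\|$ be the norm with unit ball $K-K$. Let $c$ and $r$ be the centre and the radius of a largest Euclidean ball in $K$, and put $\varphi_\theta(x)=c+\theta(x-c)$.

For $s\ge0$ define
$$V_s(x)=\sup_{y\in K}V\big(x+s(x-y)\big).$$
The choice $y=0$ gives
$$V_s(x)\ge(1+s)V(x).\tag{2}$$
The function $s\mapsto V_s(x)$ is convex and lower semicontinuous, and by (2) it is nondecreasing. For $x\in\Omega$ put
$$a(x)=\max\{s\in[0,1]:V_s(x)\le V(x)+1\},$$
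$$\xi(x)=(1+\|x\|)\,a(x),\qquad G(x)=\xi(x)e^{-V(x)}.$$
These numbers are positive because $V$ is continuous on $\Omega$. Outside $\Omega$ we put $G=0$.

We first show that the depth equals $G$ up to absolute constants. We then show that the factor $\xi$ fluctuates only by a bounded amount in probability.

**Theorem 4.1.** Let $0\le h\le r/10$ and $\eta=h/r$. For every $x\in\Omega$,
$$\mathrm D_h(\varphi_{1-\eta}(x))\ge\frac{G(x)}{60},\qquad \mathrm D_h(\varphi_{1+\eta}(x))\le900\,G(x).$$
In particular, $G/60\le\mathrm D_0\le900\,G$ on $\Omega$.

Proof. *Step 1: a single line.* Suppose that $V_s(x)\le v<\infty$ for some $s\in(0,1]$, and write $\alpha=1+\|x\|$. We claim that
$$F(x,u)\ge\frac{\alpha s\,e^{-v}}{15}\,F(x,-u)\qquad\text{for all }u\ne0.\tag{3}$$

Let $m(j)$ be the length of the interval $\{t\ge0:x-tu\in L_j\}$. Fix $j\ge1$ with $m(j)>0$. Let $\ell$ be the right end of this interval, and put $y=x-\ell u\in jK$. Then
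$$m(j)\le\ell,\qquad m(j)\|u\|\le j,\qquad \ell\|u\|\ge\|x\|-j.$$
It follows that $m(j)\le3j\ell/\alpha$. For $\alpha\le3j$ this comes from the first inequality. For $\alpha>3j$ it comes from the other two, since then $\|x\|-j\ge\alpha/3$.

Let $0\le t\le s/(2j)$. Put $\theta=t(j-1)\le1/2$ and $s'=tj/(1-\theta)\le s$. Then
$$x+t\ell u=(1-\theta)\big(x+s'(x-y/j)\big).$$
Since $y/j\in K$ and $V(0)=0$, the value of $V$ at this point is at most $v$. Hence $F(x,u)\ge Me^{-v}\ell s/(2j)$, and so
$$M\,m(j)\le\frac{6j^2e^v}{\alpha s}F(x,u),\qquad j\ge1.$$
Finally, $F(x,-u)=M\int_0^\infty e^{-j}m(j)\,\mathrm dj$, the function $m$ is nondecreasing, and $\int_0^\infty\max(1,j)^2e^{-j}\,\mathrm dj=1+4/e<5/2$. This proves (3).

*Step 2: the lower bound.* Let $x\in\Omega$ and $|z|\le h$. The point $x'=\varphi_{1-\eta}(x)+z$ equals $(1-\eta)x+\eta y_0$ for some $y_0\in K$, so it lies in $\Omega$. Put
$$s=a(x),\qquad\theta=\frac{\eta(1+s)}{1+s\eta}\le\frac15,\qquad s'=(1-\theta)s.$$
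For every $y\in K$,
$$x'+s'(x'-y)=(1-\theta)\big(x+s(x-y)\big)+\theta y_0.$$
Therefore $V_{s'}(x')\le V(x)+1$. Also $1+\|x'\|\ge(1-\eta)(1+\|x\|)$. Applying (3) at $x'$ gives
$$F(x',u)\ge\frac{0.8\cdot0.9}{15e}\,G(x)F(x',-u)\ge\frac{G(x)}{60}F(x',-u)$$
for all $u\neq0$. The lower bound follows directly for $h=0$, and from (1) for $h>0$.

*Step 3: the upper bound.* If $a(x)\ge1/4$, then $V(x)\le4$ by (2), so $900\,G(x)\ge1$. We may thus assume that $s=2a(x)<1/2$. By the definition of $a$ there is $y_0\in K$ with
$$V\big(x+s(x-y_0)\big)>V(x)+1.$$
Write $x=\|x\|(y_1-y_2)$ with $y_1,y_2\in K$, and put
$$y'=\frac{y_2+c}2,\qquad y=\frac{y_0+y'}2,\qquad u=x-y,\qquad t_0=\frac{2s}{1-s}\le8a(x)\le2.$$
The point $y_0$ will make the forward ray light, $y_2$ will make the backward ray heavy, and $c$ will leave room for the width of the band.

We begin with the forward ray. We have
$$x+s(x-y_0)=(1-s)(x+t_0u)+sy'$$
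and $V(y')\le1$, so $V(x+t_0u)>V(x)+1$. In particular $u\ne0$, and by convexity $V(x+tu)\ge V(x)+t/t_0$ for $t\ge t_0$. For $0\le t\le t_0$, the identity $(1+t)x=(x+tu)+ty$ gives $V(x+tu)\ge V(x)-2$. Hence
$$F(x,u)\le(e^2+e^{-1})\,t_0f(x)\le64\,a(x)f(x).$$

Let $\tilde x=\varphi_{1+\eta}(x)$ and $|z|\le h$. For any $w\in\mathbb R^p$ we have $(1+\eta)w=(\varphi_{1+\eta}(w)+z)+(\eta c-z)$, and $\eta c-z\in\eta K$. Thus $V(\varphi_{1+\eta}(w)+z)\ge V(w)-\eta$. Taking $w=x+tu/(1+\eta)$ and integrating over $t\ge0$, we obtain
$$F(\tilde x+z,u)\le e^\eta(1+\eta)F(x,u)\le80\,a(x)f(x).\tag{4}$$

For the backward ray, write $z=\eta(y_3-c)$ with $y_3\in K$. Let $0\le\theta\le1/(4(1+\|x\|))$ and $t=1+\eta-\theta$. Then
$$\tilde x+z-tu=\frac t2\,y_0+\theta\|x\|\,y_1+\Big(\frac t4-\theta\|x\|\Big)y_2+\eta\,y_3+\Big(\frac t4-2\eta\Big)c.$$
The coefficients are nonnegative by the bounds on $\theta$ and $\eta$, and their sum is $1-\theta$. As $0\in K$, this point lies in $K$. Consequently
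$$F(\tilde x+z,-u)\ge\frac{M}{4e(1+\|x\|)}.\tag{5}$$
From (4) and (5), together with (1) if $h>0$, we get $\mathrm D_h(\tilde x)\le320e\,G(x)\le900\,G(x)$. $\square$

The next theorem allows the density to be reweighted. This freedom is needed in Section 5.

**Theorem 4.2.** There is an absolute constant $C_1\ge1$ with the following property. Let $\psi$ be a convex function on $[0,\infty)$ with all slopes in $[1/2,2]$, and let $\mathrm Q$ have density proportional to $e^{-\psi(V)}$. Then for some number $Z>0$,
$$\mathrm E_{\mathrm Q}(\xi/Z)^2\le C_1,\qquad\mathrm E_{\mathrm Q}(\xi/Z)^{-1/4}\le C_1.$$

Proof. We treat the two factors of $\xi$ separately.

Let $\rho>0$ be the median of $\|x\|$ under the log-concave distribution $\mathrm Q$. Apply (F2) to the balls of radii $\rho$ and $\delta\rho$. For $t\ge1\ge\delta>0$ this gives
$$\mathrm Q(\|x\|>t\rho)\le2^{-(t+1)/2},\qquad\mathrm Q(\|x\|\le\delta\rho)\le1-2^{-2\delta/(1+\delta)}\le2\delta.$$
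The ratio $(1+\|x\|)/(1+\rho)$ lies between $1$ and $\|x\|/\rho$. Its moments of orders $4$ and $-1/2$ are therefore at most $C$.

For $a$ we use a functional form of the Brunn–Minkowski inequality for inner parallel bodies. Put $U=\psi(V)$ and $U_s=\psi(V_s)\ge U$, where $\psi(\infty)=\infty$, and let
$$J(s)=\int\exp\Big(-\sup_{y\in K}U(w-sy)\Big)\mathrm dw,\qquad\Phi(s)=e^{-ps}\frac{J(s)}{J(0)},\qquad s\ge0.$$
The integrand is log-concave in $(w,s)$, so $J$ is log-concave by (F1). It is nonincreasing because $0\in K$. By monotone convergence, $J(s)\to J(0)$ as $s\downarrow0$. Hence $s_0=\sup\{s:\Phi(s)\ge1/e\}$ lies in $(0,1/p]$, and the concavity of $\log\Phi$ gives
$$\Phi(s)\ge e^{-s/s_0}\quad(s<s_0),\qquad\Phi(s)\le e^{-s/s_0}\quad(s>s_0).$$
The substitution $w=(1+s)x$ shows that $\mathrm E_{\mathrm Q}e^{U-U_s}=(1+s)^{-p}J(s)/J(0)$. Since $s/2\le\log(1+s)\le s$ on $[0,1]$,
$$\Phi(s)\le\mathrm E_{\mathrm Q}e^{U-U_s}\le\sqrt{\Phi(s)},\qquad0\le s\le1.$$

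On $\{a\ge s\}$ we have $U_s-U\le2$. Therefore
$$\mathrm Q(a\ge s)\le e^{2-s/(2s_0)},\qquad s>s_0,$$
the case $s>1$ being trivial. For $s<s_0$ we have $U_s-U\ge1/2$ on $\{a<s\}$. Therefore
$$(1-e^{-1/2})\,\mathrm Q(a<s)\le\mathrm E_{\mathrm Q}(1-e^{U-U_s})\le s/s_0.$$
So the moments of $a/s_0$ of orders $4$ and $-1/2$ are also at most $C$. Take $Z=(1+\rho)s_0$ and apply the Cauchy–Schwarz inequality. $\square$

**Corollary 4.3.** For every log-concave $f$, the probability density $q=\mathrm D_0/\int\mathrm D_0$ satisfies
$$\mathrm E\Big(\frac{q(X)}{f(X)}\Big)^2\le C,\qquad\mathrm E\Big(\frac{f(X)}{q(X)}\Big)^{1/4}\le C.\tag{6}$$
Both Kullback–Leibler divergences between $f$ and $q$ are bounded by an absolute constant.

Proof. Take $\psi(v)=v$. By Theorem 4.2 and Jensen's inequality, $C_1^{-4}\le\mathrm E\,\xi(X)/Z\le C_1^{1/2}$. Since $G=\xi f/M$, Theorems 3.3 and 4.1 show that $q/f$ is within an absolute factor of $\xi/Z$ on $\Omega$. This gives (6). The bounds on the divergences follow by Jensen's inequality. $\square$

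Thus the depth can replace the density in classifying well separated populations, with no loss due to the dimension.

**Corollary 4.4.** Consider two equally likely classes with log-concave densities $f_1,f_2$ and Bayes risk $\mathcal R$. Assign $x$ to the class with the larger normalised depth $q_i(x)$ of Corollary 4.3. The risk of this rule is at most $C\mathcal R^{1/10}$.

Proof. Put $\varepsilon=\int\min(f_1,f_2)=2\mathcal R$. Up to null sets, $q_i$ and $f_i$ vanish at the same points. This settles the case $\varepsilon=0$.

Otherwise let $\delta=\varepsilon^{2/5}$. By (6), $\mathrm P_1(q_1<\delta f_1)\le C\delta^{1/4}$. Almost everywhere on $\{q_2\ge q_1\ge\delta f_1>0\}$ we have
$$f_1\le\frac{\min(f_1,f_2)}{\delta\sqrt\varepsilon}\quad\text{if }q_2\le\frac{f_2}{\sqrt\varepsilon},\qquad f_1\le\frac{\sqrt\varepsilon\,q_2^2}{\delta f_2}\quad\text{otherwise}.$$
Integrating and using (6) again gives $\mathrm P_1(q_2\ge q_1)\le C\delta^{1/4}+C\sqrt\varepsilon/\delta\le C\varepsilon^{1/10}$. The second class is treated in the same way. $\square$

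## 5. VOLUME OF THE CENTRAL REGIONS

Corollary 4.3 does not by itself give the volume bound. In high dimension, raising the content of a level set by one per cent may multiply its volume by a factor exponential in $\sqrt p$. The errors must therefore be small compared with the probability of a single layer $\{t<V\le t+1\}$. We achieve this by applying Theorem 4.2 to a distribution concentrated near that layer.

**Theorem 5.1.** Let $f$ be a log-concave density on $\mathbb R^p$, and let $r$ be the inradius of $\{f\ge\max f/e\}$. Let $\beta\in(0,1)$ and put
$$b=\frac{\beta(1-\beta)}2,\qquad\sigma^2=1+\operatorname{Var}\log f(X).$$
If
$$0\le h\le\frac{b^2\,r}{8(p+1)^{3/2}},\tag{7}$$
then, with an absolute constant $C$,
$$\operatorname{vol}R_\beta(\mathrm D_h)\le\frac{C}{b^{12}}\operatorname{vol}H_\beta,\qquad\mathrm P\big(R_\beta(\mathrm D_h)\,\triangle\,H_\beta\big)\le\frac{C}{b^{10}\sigma}.$$

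Proof. Let $t=\min\{s:\mathrm P(L_s)\ge\beta\}$ and $t_1=t+1$. Put
$$\nu(s)=Me^{-s}\operatorname{vol}L_s,\qquad\nu^*=\sup\nu,\qquad\mu=\mathrm E\,e^{-|V(X)-t_1|/4}.$$
Lemma 5.4 below gives
$$\frac1{\sqrt{12}\,\sigma}\le\nu^*\le\frac1\sigma,\qquad\mu\le10\nu^*,\qquad\nu(t)\ge b\nu^*,\qquad\mathrm P(L_{t_1})\ge\beta+b^2\nu^*.\tag{8}$$

Apply Theorem 4.2 with $\psi(v)=v+|v-t_1|/4$. The distribution $\mathrm Q$ then has density $fe^{-|V-t_1|/4}/\mu$. With the resulting $Z$, define
$$S_\lambda=\{x:G(x)\ge Ze^{-t_1}/\lambda\},\qquad\lambda\ge1.$$

On $(\Omega\cap L_{t_1})\setminus S_\lambda$ we have $\lambda\xi/Z<e^{-|V-t_1|}$, and hence $1\le(\lambda\xi/Z)^{-1/4}e^{-|V-t_1|/4}$. Integration with respect to $\mathrm P$ yields
$$\mathrm P(L_{t_1}\setminus S_\lambda)\le C_1\lambda^{-1/4}\mu\le10C_1\lambda^{-1/4}\nu^*.\tag{9}$$

On $S_\lambda\setminus L_{t_1}$ we have $\lambda\xi/Z\ge e^{V-t_1}$, and hence
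$$1\le(\lambda\xi/Z)^{5/4}\,\frac{e^{t_1}}M\,f\,e^{-|V-t_1|/4}.$$
Integrate this with respect to the Lebesgue measure and add $\operatorname{vol}L_{t_1}\le e^{t_1}\nu^*/M$. The result is
$$\operatorname{vol}S_\lambda\le11C_1\lambda^{5/4}e^{t_1}\nu^*/M.\tag{10}$$

Now fix $\lambda=(20C_1/b^2)^4$. By (8) and (9), $\mathrm P(S_\lambda)\ge\beta+b^2\nu^*/2$. Let $\eta=h/r$. By (7), (F4) and (8), we have $\eta\le1/10$ and
$$(p+1)\eta\le\frac{b^2}{8\sigma}<\frac{b^2\nu^*}2.$$
Convexity gives $V(\varphi_{1-\eta}(x))\le V(x)+\eta$. Therefore
$$\mathrm P\big(\varphi_{1-\eta}(S_\lambda)\big)\ge(1-\eta)^pe^{-\eta}\,\mathrm P(S_\lambda)\ge\mathrm P(S_\lambda)-(p+1)\eta>\beta.$$

Put $d=Ze^{-t_1}/(120\lambda)$. By Theorem 4.1, $\mathrm D_h\ge2d$ on $\varphi_{1-\eta}(S_\lambda)$. Since $\Omega\subset\varphi_{1+\eta}(\Omega)$, Theorems 3.3 and 4.1 also give
$$\{\mathrm D_h\ge d\}\subset\partial\Omega\cup\varphi_{1+\eta}(S_{108000\lambda}).$$
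Using (10) and $(1+\eta)^p\le e$, we conclude that
$$\mathrm P(\mathrm D_h(X)\ge2d)>\beta,\qquad\operatorname{vol}\{\mathrm D_h\ge d\}\le Cb^{-10}e^t\nu^*/M.\tag{11}$$
In particular, $R=R_\beta(\mathrm D_h)$ is contained in $\{\mathrm D_h\ge d\}$.

If $t>0$, then $\{V=t\}\subset\partial L_t$ is a null set, so $H_\beta=L_t$ up to a null set. If $t=0$, then $H_\beta$ is, up to a null set, a part of $L_0$ of volume $\beta/M$, and $\nu(0)=\mathrm P(L_0)\le1$. In both cases
$$\operatorname{vol}H_\beta\ge\beta e^t\nu(t)/M\ge2b^2e^t\nu^*/M.\tag{12}$$
Together with (11) this proves the volume bound.

Finally, $\mathrm P(R)\ge\mathrm P(H_\beta)$, and $f\le Me^{-t}$ almost everywhere outside $H_\beta$. Hence
$$\mathrm P(R\,\triangle\,H_\beta)\le2\,\mathrm P(R\setminus H_\beta)\le2Me^{-t}\operatorname{vol}R\le Cb^{-10}\nu^*\le Cb^{-10}/\sigma.\qquad\square$$

**Remark 5.2.** The second bound is informative only when $\sigma$ is large. This is natural. A uniform distribution has $\sigma=1$, and every subset of its support with probability $\beta$ is a highest density region. For $p$ independent copies of a fixed non-uniform log-concave variable, $\sigma$ is of order $\sqrt p$.

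For $h>0$ the volume bound passes to the regions computed from data. Let $\mathrm P_n$ be the empirical measure of an i.i.d. sample from $\mathrm P$. Define $\mathrm D_{h,n}$ and its central region $R_{\beta,n}$ by using $\mathrm P_n$ in Definitions 3.1 and 2.1.

**Corollary 5.3.** Fix $f$, $\beta$ and $h>0$ as in Theorem 5.1. Then almost surely
$$\limsup_{n\to\infty}\operatorname{vol}R_{\beta,n}\le Cb^{-12}\operatorname{vol}H_\beta.$$

Proof. A half-cylinder is given by one linear and one quadratic inequality. Half-cylinders thus form a Vapnik–Chervonenkis class, and $\mathrm P_n\to\mathrm P$ uniformly on them almost surely [14, Chapter II].

Take $d$ from (11), and choose a compact set $A\subset\Omega\cap\{\mathrm D_h\ge2d\}$ with $\mathrm P(A)>\beta$. The probabilities $\mathrm P(\mathbb B_h(x,u))$ with $x\in A$ are bounded away from zero, so $\mathrm D_{h,n}\to\mathrm D_h$ uniformly on $A$. For large $n$ we have $\mathrm P_n(A)>\beta$ and $\mathrm D_{h,n}\ge d$ on $A$. Hence $R_{\beta,n}\subset\{\mathrm D_{h,n}\ge d\}$.

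If $|x-c|>\rho>h$, the direction $u=x-c$ gives, for large $n$,
$$\mathrm D_{h,n}(x)\le\frac{\mathrm P_n(\{y:|y-c|>\rho\})}{\mathrm P_n(\{y:|y-c|<h\})}.$$
Taking $\rho$ large shows that the sets $\{\mathrm D_{h,n}\ge d\}$ eventually lie in one ball.

Note that $d\le1/2$ by (11). If $\mathrm D_h(x)<d$, then $\mathrm P(\mathbb B_h(x,u))<d\,\mathrm P(\mathbb B_h(x,-u))$ for some $u$, so $\mathrm D_{h,n}(x)<d$ for large $n$. Fatou's lemma now gives
$$\limsup_n\operatorname{vol}\{\mathrm D_{h,n}\ge d\}\le\operatorname{vol}\{\mathrm D_h\ge d\}.$$
It remains to use (11) and (12). $\square$

We still owe the one-dimensional estimates used in the main proof.

**Lemma 5.4.** The inequalities (8) hold.

Proof. Let $T=V(X)+W$, where $W$ is a standard exponential variable independent of $X$. The density of $T$ at $s$ is $\int_{L_s}e^{V-s}f=\nu(s)$. The same integral equals $\mathrm P(V(X)\le s<T)$, so
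$$\mathrm P(T>s)=\mathrm P(V(X)>s)+\nu(s),\qquad\nu\le1.\tag{13}$$
By (F1), $\nu$ is log-concave, and it is continuous on $[0,\infty)$. Since $\operatorname{Var}T=\sigma^2$, the first part of (8) is (F3). The second part follows from
$$\tfrac45\mu=\mu\,\mathrm Ee^{-W/4}\le\mathrm Ee^{-|T-t_1|/4}\le8\nu^*.$$

By (F1), the hazard rate $k(s)=\nu(s)/\mathrm P(T>s)$ is nondecreasing on $[0,\infty)$, and $\nu(s)/\mathrm P(T\le s)$ is nonincreasing on $(0,\infty)$. For $s\le t$ we obtain
$$\nu(t)\ge\nu(s)\,\mathrm P(T>t)\ge\nu(s)\,\mathrm P(V(X)\ge t)\ge(1-\beta)\nu(s).$$
Let $s>t$. If $\nu(t)\ge\beta/2$, then $\nu(t)\ge\beta\nu(s)/2$. Otherwise (13) gives $\mathrm P(T\le t)>\beta/2$, and again $\nu(t)\ge\nu(s)\mathrm P(T\le t)\ge\beta\nu(s)/2$. Hence $\nu(t)\ge b\nu^*$.

By (13), $\mathrm P(V(X)>s)=(1-k(s))\,\mathrm P(T>s)$. Since $k$ is nondecreasing and $k\ge\nu$,
$$\mathrm P(V(X)>t+1)\le e^{-k(t)}\,\mathrm P(V(X)>t)\le e^{-\nu(t)}(1-\beta).$$
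Thus $\mathrm P(L_{t_1})-\beta\ge(1-\beta)\nu(t)/2\ge b^2\nu^*$. $\square$

## 6. EXAMPLES

We first take the exponential example of [10] to high dimension. It shows that some restriction on $h$ is necessary in Theorem 5.1, since the halfspace depth corresponds to $h=\infty$.

**Example 6.1. (Exponential distribution)** Let $X$ have independent standard exponential coordinates. Then $\sigma^2=p+1$ and $r=1/(p+\sqrt p)$. Fix $\beta$, let $p\to\infty$, and let $h$ satisfy (7). With $\gamma$ denoting Euler's constant, the two depths behave as follows.

| | $\operatorname{vol}R_\beta/\operatorname{vol}H_\beta$ | $\mathrm P(R_\beta\,\triangle\,H_\beta)$ |
|---|---|---|
| band depth $\mathrm D_h$ | $O(1)$ | $O(p^{-1/2})$ |
| halfspace depth | $\exp(\gamma p+O(\sqrt p))$ | $2\beta(1-\beta)+o(1)$ |

The first row is Theorem 5.1. We prove the second. The halfspace depth vanishes outside the open positive orthant. On the orthant put
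$$I(x)=\sum_{i=1}^p(x_i-1-\log x_i),\qquad\text{so that}\qquad\min_v\mathrm Ee^{v^T(X-x)}=e^{-I(x)}.$$
We need the bounds
$$I\le-\log\mathrm{HD}\le I+1+\log(2I+4).\tag{14}$$
The left one is Chernoff's inequality. The right one is a version of the comparison in [4], and we include its short proof.

Let $Y=u^T(X-x)$ with $|u|=1$, and write $\mathrm P(Y\ge0)=e^{-\ell}$, where $0<\ell<\infty$. By (F1) there is $k>0$ with $\mathrm P(Y\ge y)\le e^{-\ell-ky}$ for all $y$. So $kY+\ell$ is stochastically smaller than a standard exponential variable. With $\theta=\ell/(1+\ell)$,
$$e^{-I(x)}\le\mathrm Ee^{\theta kY}\le\frac{e^{-\theta\ell}}{1-\theta}\le(1+\ell)e^{1-\ell}.$$
Since $\log(1+\ell)\le(1+\ell)/2$, this gives first $\ell\le2I(x)+3$ and then (14).

Next, $\mathrm E\log X_1=-\gamma$ and $\mathrm EX_1\log X_1=1-\gamma$. Hence $\mathrm EI(X)=\gamma p$ and
$$\operatorname{Cov}(X_1,X_1-\log X_1)=0.$$
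By the central limit theorem, $V(X)=\sum X_i$ and $I(X)$ are, after standardisation, asymptotically independent normal variables. By (14), $R_\beta(\mathrm{HD})$ lies between two sets $\{I\le y\}$ whose levels differ from the $\beta$-quantile of $I(X)$ by $O(\log p)$. This gives the limit $2\beta(1-\beta)$.

Both levels are $y=\gamma p+O(\sqrt p)$. The function $e^{-p-I(x)}=\prod x_ie^{-x_i}$ is the density of a vector $X'$ with independent coordinates, and $\mathrm EI(X')=\gamma p$ as well. Therefore
$$\operatorname{vol}\{I\le y\}=e^p\,\mathrm E\big[e^{I(X')};\,I(X')\le y\big]=\exp\big((1+\gamma)p+O(\sqrt p)\big).$$
For the lower estimate we used that $\mathrm P(y-\sqrt p\le I(X')\le y)$ stays bounded away from zero. On the other hand, $H_\beta$ is a simplex of volume $t^p/p!$ with $t=p+O(\sqrt p)$, and this volume is $\exp(p+O(\sqrt p))$. The second row follows.

The weighted depth was also intended for mixtures. Theorem 5.1 does not extend to them, even in the plane.

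**Example 6.2. (Mixture of two uniform distributions)** Put mass $1/2$ uniformly on the unit disc and mass $1/2$ uniformly on the rectangle $[-100,100]\times[100,100+\delta]$, where $0<\delta<1$.

A line meeting both sets crosses the rectangle in a segment of length at most $2\delta$. The integral of $f$ over this segment is at most $1/200$. For $x$ in the rectangle, the line through the origin therefore gives $\mathrm D_0(x)\le\pi/200$. For $|x|\le0.9$ and $|u|=1$ we have $1/(20\pi)\le F(x,u)\le1/2$, so $\mathrm D_0(x)\ge1/(10\pi)>\pi/200$.

The disc $\{|x|\le0.9\}$ has probability greater than $1/4$. Hence $R_{1/4}(\mathrm D_0)$ misses the rectangle, and its area is at least $\pi/2$. However, $\operatorname{vol}H_{1/4}\le100\delta$. The ratio is unbounded as $\delta\to0$.

We close with the scope of the results.

- The central regions of $\mathrm D_0$ have minimal volume for densities that are nonincreasing functions of a norm.
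- For log-concave densities and bands satisfying (7), the volume is minimal up to a factor depending only on $\beta$. The halfspace depth has no such property.
- The constants given by the proof are large and are of no numerical use in the plane. We do not claim that the powers of $b$ or the threshold (7) are optimal.
- Corollary 5.3 is a limit in $n$ for a fixed dimension. It gives no bound on the sample size, which must be very large for narrow bands in high dimension.
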